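# The Cost of Estimating Degrees in the Average-of-Ratios Network Scale-Up Method (NSUM) Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** With known degrees, the average-of-ratios scale-up estimator is unbiased under barrier effects that average to the prevalence, even if they depend on degree. We ask how much of this robustness survives when degrees are estimated. We assume $n$ independent respondents, a known lower bound $m$ on their degrees, and a representative probe group covering a fixed, known fraction $\kappa<1/2$ of the population. Let

$$m^*=\frac{\log n}{2\pi}\cot\frac{\pi\kappa}{2(1-\kappa)}.$$

If $m$ exceeds $m^*$ by a constant factor, explicit bounded weights give an estimator asymptotically equivalent to the one that uses true degrees. If $m$ falls short by a constant factor, no bounded weights attain the root-$n$ rate. The usual plug-in estimator needs $m$ of order at least $\sqrt n$. We also find the exact minimax exponent over all estimators as a function of $m/\log n$. It holds for every value of this ratio when a fraction $n^{-1/2}$ of respondents may misreport, and for $m$ up to $0.71\,m^*$ when none do.

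## 1 Introduction

Many populations that matter for public health are too rare or too stigmatized to count by asking survey respondents about themselves. The network scale-up method (NSUM) asks respondents about the people they know instead (Bernard et al. 1991; Killworth et al. 1998). Each respondent reports a number of contacts in the hard-to-reach group, and the analyst compares it with the respondent's total number of contacts, or degree. Degrees are rarely observed. They are estimated from reports about probe groups of known size.

Kunke, Laga, Niu, and McCormick (2023) separate the simple NSUM estimators into a degree step and a prevalence step. They find that averaging respondents' ratios in the prevalence step is often more robust to barrier effects than the customary ratio of averages. Their analytical results use first-order approximations, in which noise in the estimated degrees causes no bias. In their simulations, however, some estimated degrees are zero. They compare four rules for these respondents and leave open how many such respondents can be tolerated.

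In this paper we ask a question that their decomposition suggests. If the degree step may be anything at all, when can it deliver the accuracy that the average of ratios has with true degrees?

For a representative probe group and independent respondents, the answer depends on the smallest degree $m$ and the probe coverage $\kappa$. The plug-in degree step needs $m$ of order $\sqrt n$. A better degree step needs only slightly more than $m^*$, which is about $(\log n)/(\pi^2\kappa)$ for small $\kappa$. This constant is sharp among estimators with bounded weights. At the level of error exponents, it is also sharp among all estimators if a fraction $n^{-1/2}$ of respondents may misreport. For arbitrary estimators with error-free reports, we locate the threshold only to within a factor of 1.41.

Section 2 reviews the estimators and earlier work, and Section 3 sets out the model. Section 4 states the results, which Section 5 illustrates for 10% probe coverage. Section 6 discusses their scope. The appendices contain the proofs.

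## 2 NSUM estimators

Let $r$ be the prevalence of the hard-to-reach group $H$, and let $K$ be a probe group of known prevalence $\kappa$. Respondent $i$ has degree $D_i$ and knows $Y_{iH}$ people in $H$ and $Y_{iK}$ people in $K$. In the terminology of Kunke et al. (2023), the average of ratios with true degrees and the two estimators with estimated degrees $\hat D_i=Y_{iK}/\kappa$ are

$$\hat r_{\rm A}=\frac1n\sum_i\frac{Y_{iH}}{D_i},\qquad 
\hat r_{\rm RA}=\frac1n\sum_i\frac{\kappa Y_{iH}}{Y_{iK}},\qquad
\hat r_{\rm RR}=\kappa\,\frac{\sum_iY_{iH}}{\sum_iY_{iK}}.$$

Several disjoint probe groups can be pooled into one $K$. The average of ratios needs only the reciprocal of the degree, so a general degree step is a weight function $g$:

$$\hat r_g=\frac1n\sum_iY_{iH}\,g(Y_{iK}).$$

Existing NSUM theory mostly concerns other sources of error. Feehan and Salganik (2016) and Laga et al. (2023) study the degree ratio bias of the RR estimator. Díaz-Aranda et al. (2024) bound the errors of both prevalence steps when degrees are reported exactly.

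The closest statistical work lies outside the NSUM literature. Polyanskiy, Suresh, and Wu (2017) estimate $P(D=0)$ from independent $\mathrm{Binom}(D,\kappa)$ observations. They show that the error is $n^{-\kappa/(2-2\kappa)}$, up to logarithmic factors, when $\kappa<1/2$. See also Moitra and Saks (2013), De, O'Donnell, and Servedio (2017), and Polyanskiy and Wu (2021). We borrow the use of generating functions on two tangent discs from these papers, and for bounded $m$ our exponent agrees with theirs. What is new here is the exact dependence on a growing lower bound $m$, including the threshold $m^*$.

Two papers treat related Poisson problems with a lower bound on the intensity. Wu and Yang (2019) estimate support size and determine the exponent of the error up to constant factors. Ali (2026) estimates a mean latent proportion when the total intensity lies in a fixed interval, and finds risk $\exp\{-(c+o(1))\log n/\log\log n\}$ with an explicit $c$. Like ours, Ali's lower bound reallocates people between two types while holding the intensity distribution fixed.

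## 3 A framework for studying the degree step under barrier effects

Respondents are independent and identically distributed, so we drop the index $i$. Each has an integer degree $D\ge m\ge1$ and a propensity $Q\in[0,1]$ to know members of $H$. Given $(D,Q)$, the reports are independent, with

$$Y_H\sim\mathrm{Binom}(D,Q),\qquad Y_K\sim\mathrm{Binom}(D,\kappa),\qquad\text{and we assume } r=E(Q).$$

The joint law of $(D,Q)$ is otherwise arbitrary. We write $\mathcal P_m$ for this class of populations.

The class allows random barrier effects for $H$, as in Maltiel et al. (2015), and mean-one degree-dependent effects, as in Laga et al. (2023). Throughout it, $\hat r_{\rm A}$ is unbiased with variance at most $1/(4n)$. By contrast, when $E(D)<\infty$, $\hat r_{\rm RR}$ converges to $r+\mathrm{Cov}(D,Q)/E(D)$.

This differs from the block model of Kunke et al. (2023), in which the probe group is unrepresentative and the average of ratios has some bias of its own. We remove those errors to isolate the degree step. Our upper bounds use only that $0\le Y_H\le D$ and that $Y_K$ is $\mathrm{Binom}(D,\kappa)$ given $(D,Y_H)$. They therefore hold under any barrier effects for $H$, if the target is taken to be $E(Y_H/D)$.

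We also allow misreporting. With probability $\varepsilon\ge0$, a respondent's pair of reports is replaced by a draw from an arbitrary distribution. Let $\mathcal R(n,m,\varepsilon)$ be the smallest worst-case root mean squared error (RMSE) of any estimator of $r$ based on the reports. The worst case is over $\mathcal P_m$ and the misreporting distribution. Estimators may depend on $n,m,\kappa$ and $\varepsilon$.

## 4 Analytical results on bias and minimax error

We begin with three elementary degree steps.

**Proposition 1.** Fix $\kappa\in(0,1)$ and let $\varepsilon=0$.

(a) Let $D=d$ and $Q=r\in(0,1)$ for everyone. Suppose the RA ratios that are undefined or exceed one are dropped or given values in $[0,1]$. Then the retained ratios have mean $r\{1+(1-\kappa)/(\kappa d)+O(d^{-2})\}$ as $d\to\infty$.

(b) The positive weights
$$g_+(y)=\int_0^1\frac{\kappa z^y}{1-\kappa+\kappa z}\,dz$$
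give bias exactly $-E\{Q(1-\kappa)^D\}$ and variance $O(1/n)$, uniformly over $\mathcal P_1$.

(c) If $\kappa>1/2$, there are weights that give zero bias and variance $O(1/n)$, uniformly over $\mathcal P_1$.

Part (a) follows from a classical expansion (Stephan 1945). It shows that RA cannot attain the root-$n$ rate over $\mathcal P_m$ unless $m$ is of order at least $\sqrt n$, whichever rule handles the zeros. Part (c) uses alternating weights in the manner of Good and Toulmin (1956). It requires probe groups that cover most of the population, so from now on we fix $\kappa<1/2$.

Put
$$\alpha=\frac{\kappa}{1-\kappa},\qquad \tau=\pi\tan\frac{\pi\alpha}{2},$$
so that $m^*=(\log n)/(2\tau)$.

**Theorem 1 (threshold).** Fix $\kappa\in(0,1/2)$, let $\varepsilon=0$, and let $m=m_n$.

(a) If $\liminf m/m^*>1$, there are weights $g=g_n$, given explicitly in Appendix B, with $\sup_{n,y}(y+1)|g_n(y)|<\infty$ and
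$$\sup_{\mathcal P_m}\ n\,E(\hat r_g-\hat r_{\rm A})^2\longrightarrow0 .$$

(b) If $\limsup m/m^*<1$, there is $c>0$ with the following property. Suppose $|f_n(y_H,y_K)|\le A_n(1+y_H)$ with $A_n=n^{o(1)}$. Then for all large $n$, the estimator $n^{-1}\sum_if_n(Y_{iH},Y_{iK})$ has absolute bias at least $n^{-1/2+c}$ for some population in $\mathcal P_m$.

Above the threshold, estimating degrees costs nothing to first order, even in the variance. Part (b) covers every $\hat r_g$ with bounded weights, as well as every rule that caps ratios or fills in values for the zeros.

To describe the error below the threshold, define for $0<a<1$ and $\mu\ge0$

$$b_a(w)=\frac{\sin\{\pi(w-a)/2\}}{\sin\{\pi(w+a)/2\}},\qquad 
\gamma_a(\mu)=\inf_{a<x\le1}\{x-\mu\log b_a(x)\},$$

and write $\gamma=\gamma_\alpha$. Then $\gamma(0)=\alpha$, and $\gamma(\mu)=1$ exactly when $\mu\ge1/\tau$. For $0<\mu<1/\tau$, the infimum is attained at the $x$ with

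$$\cos\pi x=\cos\pi\alpha-\mu\pi\sin\pi\alpha. \tag{1}$$

**Theorem 2 (minimax exponent).** Fix $\kappa\in(0,1/2)$. Let $n\to\infty$ and $\varepsilon=\varepsilon_n\to0$, and put $\delta=\max(\varepsilon,n^{-1/2})$. Suppose that $m/\log(1/\delta)\to\mu\in[0,\infty)$. Then
$$\mathcal R(n,m,\varepsilon)\le\delta^{\gamma(\mu)+o(1)}.$$
Moreover, $\mathcal R(n,m,\varepsilon)=\delta^{\gamma(\mu)+o(1)}$ if either

(i) $\varepsilon\ge n^{-1/2}$, or

(ii) $\mu<\mu_0:=\{\tau+2\kappa(1-\kappa)\}^{-1}$.

Since $\tau\ge\pi^2\alpha/2$, we have $\mu_0\tau\ge(1+4/\pi^2)^{-1}>0.71$. Thus, with error-free reports and $m\le0.71\,m^*$, every estimator is polynomially slower than root-$n$, and Theorem 2 gives the best possible exponent. For fixed $m$, the minimax RMSE is $n^{-\kappa/(2-2\kappa)+o(1)}$.

The lower bounds come from pairs of populations with the same degree distribution. Each consists of two communities, one of which contains no members of $H$. The reports reveal almost nothing about how respondents who answer zero to both questions are divided between the communities. These are the respondents whose RA ratio is $0/0$.

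## 5 Example with 10% probe coverage

Kunke et al. (2023) use $\kappa=0.1$ in their main analytical comparison. At this coverage, $m^*\approx0.903\log n$, and condition (ii) with $\varepsilon=0$ covers $m/\log n<0.681$.

Table 1 evaluates our formulas. Its entries are asymptotic exponents and do not come from simulation.

**Table 1.** The exponent $s$ in the worst-case RMSE $n^{-s+o(1)}$, for $\kappa=0.1$ and $\varepsilon=0$.

| $m/\log n$ | 0 | 0.10 | 0.25 | 0.50 | 0.65 | 1 | 5 |
|---|---|---|---|---|---|---|---|
| RA | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| Weights $g_+$ | 0 | 0.011 | 0.026 | 0.053 | 0.068 | 0.105 | 0.5 |
| Minimax | 0.056 | 0.216 | 0.323 | 0.427 | 0.466 | 0.5 | 0.5 |

The share of zero-valued degree estimates is at most $(1-\kappa)^m$, with equality when all degrees equal $m$. The weights $g_+$ are root-$n$ accurate over $\mathcal P_m$ only if this bound is $O(n^{-1/2})$. The weights of Theorem 1 tolerate a share of almost $n^{-0.095}$. As $\kappa\to0$, this exponent tends to $1/\pi^2$.

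The simple weights already help when degrees are moderate. If everyone has degree 78, the average in the Facebook 100 networks, the leading term of the relative bias of RA at this coverage is 11.5%. The relative bias with $g_+$ is less than 0.03% in magnitude.

## 6 Discussion

With a representative probe group, the robustness of the average of ratios can be carried through the degree step when the smallest degree is logarithmic in the sample size. When it is too small, the loss is a property of the data, and no treatment of zero-valued degree estimates removes it. These worst-case statements are compatible with the finding of Kunke et al. (2023) that RA often outperforms RR on real networks.

Our results have three limitations. First, we do not determine the minimax exponent for unrestricted estimators when $\varepsilon=0$ and $\mu_0\le\mu<1/\tau$. Unbounded weights may improve on $\gamma(\mu)$ in this range. Second, the optimal weights require a known $m$ and are not constrained to be positive. We have not tracked constants or tested them in finite samples. Third, the upper bounds assume that the probe group has no barrier effects and that respondents are independent. The lower bounds continue to hold in any larger model.

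# Appendices

Appendix A collects basic identities and proves Proposition 1. Appendix B constructs the weights and proves the upper bounds. Appendix C constructs pairs of nearly indistinguishable populations, and Appendix D uses them to prove the lower bounds.

Throughout, $L=\log(1/\delta)$, so $L=\frac12\log n$ and $m^*=L/\tau$ when $\varepsilon=0$. Constants $c,C>0$ may depend on $\kappa$ and on fixed auxiliary parameters, but not on $n$, $m$, $L$ or the population.

## A Basic identities

Write $E_d$ for expectation given $D=d$, and $E_dg$ for $E_d\,g(Y_K)$. For complex $z$,
$$E_d\,z^{Y_K}=(1-\kappa+\kappa z)^d. \tag{2}$$

Let $W=D/(Y_K+1)$. Shifting the index in the binomial sum gives
$$E_d\frac1{(Y_K+1)\cdots(Y_K+l)}\le\frac1{\kappa^l(d+1)\cdots(d+l)}.$$
Since $(y+1)\cdots(y+l)\le l!\,(y+1)^l$, it follows that
$$E_dW^l\le l!\,\kappa^{-l},\qquad E_d\,e^{\kappa W/2}\le2. \tag{3}$$

If $|g(y)|\le B/(y+1)$, then
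$$|Y_Hg(Y_K)|\le BW,\qquad E\hat r_g-r=E\Big\{\frac{Y_H}{D}\,(D\,E_Dg-1)\Big\}. \tag{4}$$
In particular, $\mathrm{Var}(\hat r_g)\le2B^2/(\kappa^2n)$.

**Proof of Proposition 1.** (a) Put $\xi=Y_K/(\kappa d)-1$. On $|\xi|\le1/2$ we have $\kappa d/Y_K=1-\xi+\xi^2-\xi^3+O(\xi^4)$. Here $E\xi=0$, $E\xi^2=(1-\kappa)/(\kappa d)$, and $E\xi^3$ and $E\xi^4$ are $O(d^{-2})$. The events $|\xi|>1/2$ and $\kappa Y_H>Y_K$ have exponentially small probability, and every finite ratio is at most $d$. Independence of $Y_H$ and $Y_K$ gives the claim.

(b) By (2), $E_dg_+=\int_{1-\kappa}^1t^{d-1}dt=\{1-(1-\kappa)^d\}/d$. Also $g_+(y)\le\kappa/\{(1-\kappa)(y+1)\}$. Apply (4).

(c) Let $z_t=(t-1+\kappa)/\kappa$ and $g(y)=\int_0^1(z_t^y-z_0^y)\,dt/t$. By (2), $E_dg=1/d$ for $d\ge1$. For $t\le1-\kappa$, the integrand has modulus at most $y|z_0|^{y-1}/\kappa$. For larger $t$, its modulus is at most $(z_t^y+|z_0|^y)/(1-\kappa)$. Since $|z_0|<1$, we get $|g(y)|\le C/(y+1)$, and (4) applies. ∎

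**The function $b_a$.** This function is holomorphic near the strip $0\le\operatorname{Re}w\le1$, where its only zero is a simple zero at $a$. Its modulus is one on both edges and tends to one as $|\operatorname{Im}w|\to\infty$. Hence $|b_a|\le1$ in the strip. Also $b_a(1)=1$ and

$$\frac{b_a'(w)}{b_a(w)}=\frac{\pi\sin\pi a}{\cos\pi a-\cos\pi w}. \tag{5}$$

The right side is bounded on both edges. On $(a,1]$ it decreases from $+\infty$ to $\pi\tan(\pi a/2)$. This gives (1) and the other stated properties of $\gamma$. Formula (1) also shows that $\gamma_a(\mu)$ is jointly continuous on $(0,1)\times[0,\infty)$. At $\mu=0$ this holds because the minimizer is then at distance of order $\mu$ from $a$.

**Coordinates.** Set
$$t(w)=\frac{w-\alpha}{w+\alpha},\qquad z(w)=\frac{w-2-\alpha}{w+\alpha}. \tag{6}$$
Then $t=1-\kappa+\kappa z$. The disc $|t|<1$ corresponds to $\operatorname{Re}w>0$, and the disc $|z|<1$ corresponds to $\operatorname{Re}w>1$.

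## B Derivation of the weights and upper bounds

Let $\omega(x)=t'(x)/t(x)=2\alpha/(x^2-\alpha^2)$. For $d\ge1$,
$$\frac1d=\int_\alpha^\infty t(x)^d\,\omega(x)\,dx.$$
By (2), $z(x)^{Y_K}$ is unbiased for $t(x)^d$, but it is unbounded when $x<1$. For such $x$ we replace it by a Cauchy integral with a damping factor, as in Carleman's formulas for analytic continuation (Aizenberg 1993).

Fix $\sigma>1$ and put $x_1=(1+\sigma)/2$. For an integer $j\ge1$, define
$$b(w)=b_{\alpha/\sigma}(w/\sigma),\qquad \Phi(w)=e^{Lw/\sigma+w^2}\,b(w)^{-j},$$
$$I_\theta(\psi;x)=\frac1{2\pi i}\int_{\operatorname{Re}w=\theta}\frac{\psi(w)\Phi(w)}{w-x}\,dw,$$
with lines oriented upward. The weights are $g=g_0+g_1$, where

$$g_0(y)=\int_{x_1}^\infty z(x)^y\omega(x)\,dx,\qquad 
g_1(y)=\int_\alpha^{x_1}I_\sigma(z^y;x)\,\frac{\omega(x)}{\Phi(x)}\,dx .$$

They are real by conjugate symmetry. Changing variables gives
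$$g_0(y)=\int_{z(x_1)}^1\frac{\kappa z^y}{1-\kappa+\kappa z}\,dz,\qquad -1<z(x_1)<1.$$
Hence $(y+1)g_0(y)$ is bounded and tends to $\kappa$ as $y\to\infty$.

**Lemma 1.** Let $L\ge1$ and $\Gamma=(L+j)\sup_{\alpha<x\le x_1}e^{-Lx/\sigma}b(x)^{j-1}$. With $C$ depending only on $\kappa$ and $\sigma$,
$$|g_1(y)|\le\frac{Ce^L\Gamma}{y+1}\quad(y\ge0),\qquad |d\,E_dg-1|\le C\Gamma\quad(d\ge j).$$

*Proof.* In the strip $0\le\operatorname{Re}w\le\sigma$, the only pole of $\Phi$ has order $j$ and lies at $\alpha$. For $d\ge j$ it is cancelled by the zero of $t^d$. The factor $e^{w^2}$ gives Gaussian decay in the vertical direction. The residue theorem therefore yields
$$I_\sigma(t^d;x)-I_0(t^d;x)=t(x)^d\,\Phi(x),\qquad\alpha<x\le x_1.$$
Together with (2), this gives
$$E_dg-\frac1d=\int_\alpha^{x_1}I_0(t^d;x)\,\frac{\omega(x)}{\Phi(x)}\,dx. \tag{7}$$

On the line $w=\theta+iv$ with $\theta\in\{0,\sigma\}$, we have $|b|=1$, and $b'/b$ is bounded by (5). Thus
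$$|\Phi|+|\Phi'|\le C(L+j)\,e^{L\theta/\sigma}(1+|v|)e^{-v^2}.$$
On both lines, $|w-x|\ge\min(\alpha,\sigma-x_1)$. Now integrate by parts once, using
$$t^d=\frac{(w+\alpha)^2}{2\alpha(d+1)}\,(t^{d+1})',\qquad 
z^y=\frac{(w+\alpha)^2}{2(1+\alpha)(y+1)}\,(z^{y+1})'.$$
Since $|t|=1$ on the left line and $|z|\le1$ on the right line, we obtain
$$|I_0(t^d;x)|\le\frac{C(L+j)}{d+1},\qquad |I_\sigma(z^y;x)|\le\frac{C(L+j)e^L}{y+1}.$$

Finally, $\omega b$ is bounded on $(\alpha,x_1]$, so $0<\omega(x)/\Phi(x)\le Ce^{-Lx/\sigma}b(x)^{j-1}$. Substitute these bounds into (7) and the definition of $g_1$. ∎

**Proof of Theorem 1(a).** Choose $\mu'$ with $1/\tau<\mu'<\liminf m/L$. Choose $\sigma>1$ so close to one that $\mu'\pi\tan\{\pi\alpha/(2\sigma)\}>1$. Take $j=\lceil\mu'L\rceil+1$, which is at most $m$ for large $n$.

By (5), the function $x/\sigma-\mu'\log b(x)$ is strictly decreasing on $(\alpha,\sigma]$, and it equals one at $\sigma$. It is therefore at least $1+\eta$ on $(\alpha,x_1]$, for some $\eta>0$. Hence $\Gamma\le CLe^{-(1+\eta)L}$, and Lemma 1 gives
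$$\sup_y\,(y+1)|g_1(y)|\to0,\qquad\sup_{d\ge m}|d\,E_dg-1|=o(n^{-1/2}).$$

Given $D=d\ge m$, the law of large numbers shows that $Y_K\to\infty$ and $\kappa W\to1$ in probability, uniformly in $d$. Thus $d\,g(Y_K)=W\,(Y_K+1)g(Y_K)\to1$ in probability, uniformly in $d\ge m$. By (3), the convergence also holds in mean square. Since $Y_H\le D$, decomposing into variance and squared bias gives
$$nE(\hat r_g-\hat r_{\rm A})^2\le\sup_{d\ge m}E_d\{d\,g(Y_K)-1\}^2+n\sup_{d\ge m}(d\,E_dg-1)^2\to0.\qquad∎$$

**Proof of the upper bound in Theorem 2.** Fix $\sigma>1$ and take $j=m$. Then
$$\Gamma\le(L+m)\exp\{-L\,\gamma_{\alpha/\sigma}((m-1)/L)\}.$$
By Lemma 1 and $\gamma_{\alpha/\sigma}\le1$, there is $B\le\delta^{\gamma_{\alpha/\sigma}(\mu)-1+o(1)}$ such that $|g(y)|\le B/(y+1)$ for all $y$ and $|d\,E_dg-1|\le B\delta$ for $d\ge m$.

Truncate each term $Y_Hg(Y_K)$ to $[-BT,BT]$, where $T=2L/\kappa$, and average. The error has four parts:

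- Without truncation or misreporting, the absolute bias is at most $B\delta$, by (4).
- Truncation changes the mean by at most $B\,E(W-T)_+\le4B\delta/\kappa$, by (3).
- Misreporting changes it by at most $2\varepsilon BT$.
- The standard deviation of the average is at most $BT/\sqrt n$.

The RMSE is therefore at most $CBL\delta\le\delta^{\gamma_{\alpha/\sigma}(\mu)+o(1)}$. Let $\sigma\downarrow1$. ∎

## C Populations with nearly identical reports

For $q\in(0,1)$, put
$$p=1-(1-\kappa)(1-q),\qquad\rho=\frac1{1-q},\qquad\tilde\rho=1+\frac{\rho-1}{p}.$$
If $F(t)=\sum_kF_kt^k$ is holomorphic on $|t|<\rho$, then
$$\tilde F(z):=F(1-p+pz)=\sum_s\tilde F_sz^s$$
is holomorphic on $|z|<\tilde\rho$.

**Lemma 2.** Suppose the $F_k$ are real, $F_k=0$ for $k<m-1$, and $\sum_k|F_k|\le1/4$. Then $\mathcal P_m$ contains two populations with the same degree distribution whose prevalences $r_\pm$ and report distributions $P_\pm$ satisfy

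$$r_+-r_-=2q\int_0^1F(t)\,dt, \tag{8}$$

$$|E_+f-E_-f|\le8A\sum_s|\tilde F_s|\quad\text{whenever }|f(y_H,y_K)|\le A(1+y_H), \tag{9}$$

$$\chi^2(P_+\|P_-)\le\frac{32}{1-1/\tilde\rho}\sum_{s\ge1}\frac{\tilde F_{s-1}^2\,\tilde\rho^{\,s}}{P\{\mathrm{Binom}(m,p)\le s\}}. \tag{10}$$

*Proof.* Let $\Delta_d=F_{d-1}/d$ for $d\ge m$. Let $\lambda^0$ be the law of $m+G$, where $P(G=k)=(1-1/\rho)\rho^{-k}$ for $k\ge0$. Define the degree distribution
$$\lambda_d=2|\Delta_d|+\Big(1-2\sum_k|\Delta_k|\Big)\lambda_d^0.$$
The two populations assign probability $\lambda_d/2\pm\Delta_d$ to $(D,Q)=(d,q)$ and probability $\lambda_d/2\mp\Delta_d$ to $(D,Q)=(d,0)$. Each of these probabilities is at least $\lambda^0_d/4$. Equation (8) follows from $\sum_d\Delta_d=\int_0^1F$.

Generate the reports as follows. Independently, place each contact in $K$ with probability $\kappa$ and give each contact a star with probability $q$. When $Q=q$, the starred contacts are the members of $H$. When $Q=0$, stars are ignored. Let $S$ count the contacts that are in $K$ or starred. Then $S$ is $\mathrm{Binom}(D,p)$ given $(D,Q)$, and $Y_H\le S$.

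Given $(Q,S)$, the law of the reports depends neither on $D$ nor on the population. When $S=0$, both reports are zero for either value of $Q$. The reports are therefore generated by a common random mechanism from $(S,\,Q1\{S\ge1\})$.

The event $S=0$ has the same probability in both populations, because their degree distributions agree. For $s\ge1$, the probabilities of $(S,Q)=(s,q)$ differ by $2\tilde\Delta_s$, and those of $(s,0)$ differ by $-2\tilde\Delta_s$. Here $\tilde\Delta_s$ is the coefficient of $z^s$ in
$$\sum_d\Delta_d(1-p+pz)^d=\int_0^{1-p+pz}F(t)\,dt,$$
so $\tilde\Delta_s=p\tilde F_{s-1}/s$. Hence $|E_+f-E_-f|\le4A\sum_{s\ge1}(1+s)|\tilde\Delta_s|$, which gives (9).

If $D$ has law $\lambda^0$, then $S$ is the sum of a $\mathrm{Binom}(m,p)$ variable and an independent geometric variable with ratio $1/\tilde\rho$. Its mass function satisfies
$$\tilde\lambda_s^0\ge P\{\mathrm{Binom}(m,p)\le s\}\,(1-1/\tilde\rho)\,\tilde\rho^{-s}.$$
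Each of the cells $(s,q)$ and $(s,0)$ has probability at least $\tilde\lambda^0_s/4$. The data processing inequality gives $\chi^2(P_+\|P_-)\le32\sum_{s\ge1}\tilde\Delta_s^2/\tilde\lambda^0_s$, and (10) follows. ∎

To construct $F$, we use the one-variable case of the theorem of Ohsawa and Takegoshi (1987), in the way that Demailly (1992) uses it.

> For a disc $\Omega\subset\mathbb C$ there is a constant $C_\Omega$ with the following property. If $\varphi$ is subharmonic on $\Omega$ and $\varphi(t_*)>-\infty$, there is a holomorphic $h$ on $\Omega$ with $h(t_*)=e^{\varphi(t_*)/2}$ and $\int_\Omega|h|^2e^{-\varphi}\,dA\le C_\Omega$.

**Lemma 3.** Let $\mu'>0$ and $\nu\ge0$ satisfy $\mu'\tau+2\nu(1-\kappa)<1$, and let $\eta>0$. For every sufficiently small fixed $q$ and every $L\ge1$, there is a holomorphic $F$ on $|t|<\rho$ with real coefficients such that:

1. $F_k=0$ for $k\le\mu'L-2$, and $\tilde F_s=0$ for $s\le\nu L-2$.
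2. $\sum_k|F_k|\le1/4$, $\ 8\sum_s|\tilde F_s|\le e^{-L}$, and $|\tilde F_s|\le Ce^{-L}(s+2)\tilde\rho^{-s}$.
3. $\int_0^1F(t)\,dt\ge c\,e^{-L\{\gamma(\mu')+\eta\}}$.

*Proof.* Let $t=1-p+pz$, and put $\kappa'=1-(1-p)/\rho$. Then $t/\rho=1-\kappa'+\kappa'z/\tilde\rho$. Define $\alpha'$ and $\tau'$ from $\kappa'$ as $\alpha$ and $\tau$ were defined from $\kappa$. As in (6), introduce $w$ by
$$\frac t\rho=\frac{w-\alpha'}{w+\alpha'},\qquad\frac z{\tilde\rho}=\frac{w-2-\alpha'}{w+\alpha'}.$$
Since $\kappa'\to\kappa$ as $q\to0$, we may assume that
$$\alpha'<1,\qquad\mu'\tau'+2\nu(1-\kappa')<1,\qquad\gamma_{\alpha'}(\mu')\le\gamma(\mu')+\eta/2.$$

*A subharmonic function.* On the disc $|t|<\rho$, which is the half-plane $\operatorname{Re}w>0$, define
$$u=\begin{cases}u_1=-\operatorname{Re}w+\mu'\log|b_{\alpha'}(w)|,&\operatorname{Re}w\le1,\\[2pt] u_2=-1+\nu\log|z/\tilde\rho|,&\operatorname{Re}w\ge1.\end{cases}$$
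When $\nu=0$, take $u_2=-1$. Each piece is subharmonic in its own region. Both extend harmonically across the line $w=1+iv$ and equal $-1$ on it. On this line, their derivatives with respect to $\operatorname{Re}w$ satisfy
$$\partial u_1=-1+\frac{\mu'\pi\sin\pi\alpha'}{\cos\pi\alpha'+\cosh\pi v}\le-1+\mu'\tau',$$
$$\partial u_2=-\frac{2\nu(1+\alpha')}{(1+\alpha')^2+v^2}\ge-2\nu(1-\kappa').$$
Thus $\partial u_2>\partial u_1$, so $u=\max(u_1,u_2)$ near each point of the line. Therefore $u$ is subharmonic on the whole disc. It is symmetric under conjugation, it is nonpositive, and it is at most $-1$ on $|z|<\tilde\rho$.

Because $0<\mu'\tau'<1$, the infimum defining $\gamma_{\alpha'}(\mu')$ is attained in $(\alpha',1)$. The corresponding point $t_*$ lies in $(0,1)$, since $w=1$ corresponds to $t=2(1-p)-\rho<1$. At this point, $u(t_*)=-\gamma_{\alpha'}(\mu')$.

*Construction.* Apply the Ohsawa–Takegoshi theorem with $\varphi=Lu$. Replace $h(t)$ by $\{h(t)+\overline{h(\bar t)}\}/2$, which preserves both conclusions and makes $h$ real on the real axis. Put $F=h^2$. Then $F\ge0$ on $[0,1]$, and
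$$F(t_*)=e^{Lu(t_*)},\qquad\int_{|t|<\rho}|F|\,e^{-Lu}\,dA\le C. \tag{11}$$

*Property 1.* The weight $e^{-Lu}$ is comparable to $|t|^{-\mu'L}$ near $t=0$ and to $|z|^{-\nu L}$ near $z=0$. Finiteness of the integral in (11) forces $F$ to vanish to order greater than $\mu'L-2$ and $\nu L-2$ at these two points.

*Property 2.* By (11) and the upper bounds on $u$,
$$\int_{|t|<\rho}|F|\,dA\le C,\qquad\int_{|z|<\tilde\rho}|\tilde F|\,dA\le Ce^{-L}.$$
Integrating Cauchy's coefficient formula over the radius gives $|F_k|\le C(k+2)\rho^{-k}$ and $|\tilde F_s|\le Ce^{-L}(s+2)\tilde\rho^{-s}$. Multiplying $F$ by a small positive constant then gives property 2, and affects only the constant in property 3.

*Property 3.* Take a small fixed disc $U$ centered at $t_*$ on which $u\ge u(t_*)-\eta/2$ and $u=\operatorname{Re}\psi$ with $\psi$ holomorphic. By (11), $Fe^{-L\psi}$ has modulus one at $t_*$ and has $L^1(U)$ norm at most $C$. Its derivative is therefore bounded on a smaller disc, uniformly in $L$. Hence $F\ge\frac12e^{Lu}$ on an interval around $t_*$ that does not depend on $L$. Since $F\ge0$ on the rest of $[0,1]$, property 3 follows. ∎

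## D Derivation of the lower bounds

Whenever $m\le\mu'L$, the function $F$ of Lemma 3 satisfies the hypotheses of Lemma 2. The resulting populations satisfy

$$r_+-r_-\ge c\,\delta^{\gamma(\mu')+\eta},\qquad |E_+f-E_-f|\le A\delta\quad\text{if }|f|\le A(1+y_H). \tag{12}$$

Taking $f$ to be an indicator shows that $P_+$ and $P_-$ are within total variation distance $\delta$.

**Proof of Theorem 1(b).** Choose $\mu'$ with $\limsup m/L<\mu'<1/\tau$. Take $\nu=0$ and $\eta<1-\gamma(\mu')$. By (12), the biases in the two populations differ by at least $c\,\delta^{\gamma(\mu')+\eta}-A_n\delta$. Here $\delta=n^{-1/2}$, $\gamma(\mu')+\eta<1$ and $A_n=n^{o(1)}$, so the claim follows. ∎

**Proof of the lower bound in Theorem 2, case (i).** Here $\delta=\varepsilon$. If two report distributions are within total variation distance $\varepsilon$, misreporting can make them identical (Chen, Gao, and Ren 2018). To see this, add the positive part of $(1-\varepsilon)(P_--P_+)$ to $(1-\varepsilon)P_+$, and its negative part to $(1-\varepsilon)P_-$. Then add a common measure to bring the total mass to one. Every estimator has RMSE at least $|r_+-r_-|/2$ in one of the two populations.

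If $\mu<1/\tau$, use (12) with $\nu=0$ and $\mu<\mu'<1/\tau$. Then let $\mu'\downarrow\mu$ and $\eta\downarrow0$.

If $\mu\ge1/\tau$, then $\gamma(\mu)=1$. Take $D=m$, and compare $Q=0$ with $Q\sim\mathrm{Bernoulli}(\varepsilon)$. This gives the lower bound $\varepsilon/2$. ∎

**Proof of the lower bound in Theorem 2, case (ii).** By case (i), we need only consider those $n$ for which $\delta=n^{-1/2}$. We may assume that no one misreports.

Choose $\mu<\mu'<\mu_0$. By the definition of $\mu_0$, there is $\nu>\kappa\mu'$ with $\mu'\tau+2\nu(1-\kappa)<1$. Take $q$ small enough that Lemma 3 applies and $p\mu'<\nu$.

By property 1, a nonzero term in (10) has $s+1>\nu L$. For such $s$, Markov's inequality gives
$$P\{\mathrm{Binom}(m,p)\le s\}\ge1-\frac{pm}{s+1}\ge1-\frac{p\mu'}{\nu}>0 .$$
Property 2 and (10) now give
$$\chi^2(P_+\|P_-)\le Ce^{-2L}\sum_{s\ge1}(s+1)^2\tilde\rho^{-s}\le\frac{C'}n.$$

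The likelihood ratio for the full sample therefore has second moment at most $e^{C'}$ under $P_-$. As in Brown and Low (1996), the Cauchy–Schwarz inequality gives $|E_+\hat r-r_-|\le e^{C'/2}\,\mathrm{RMSE}_-$ for any estimator $\hat r$. Hence
$$r_+-r_-\le\mathrm{RMSE}_++e^{C'/2}\,\mathrm{RMSE}_- .$$
By (12), $\mathcal R(n,m,\varepsilon)\ge c\,\delta^{\gamma(\mu')+\eta}$. Letting $\mu'\downarrow\mu$ and $\eta\downarrow0$ completes the proof. ∎
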